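# Separating Clique Inequalities in Hypergraph Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique inequalities of a hypergraph assignment problem, and of any set packing or set partitioning problem, with $m$ hyperedges of size at most $k$ can be separated exactly with $2^{O(k^34^k)}m^2$ operations. In earlier exact methods the exponent of the input size grows exponentially with $k$. The base 4 is optimal under the randomized exponential time hypothesis. The method extends to all inequalities valid for packings that have nonnegative integer coefficients and right-hand side $r$, using $f(k,r)m^{r+1}$ operations.

We also prove an unconditional threshold for linear extended formulations whose projection contains the clique relaxation. Size $O(m^3)$ suffices to bound the value of every clique by $(k+1)/2$. For fixed $\varepsilon>0$, the bound $(1/2-\varepsilon)k$ can require size $2^{2^{\Omega(k/\log^4k)}}$, even on partitioned hypergraphs with at most $2^k$ hyperedges.

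**Keywords:** 90C27; hypergraph assignment; clique inequality; separation; fixed-parameter tractability; extended formulation.

## 1 Introduction

Clique inequalities are the basic cutting planes of set packing and set partitioning, see [Padberg, 1973]. We study how the cost of using them depends on the maximum size $k$ of a hyperedge.

The question arises from the hypergraph assignment problem (HAP) of [Borndörfer and Heismann, 2013]. Its instances in railway vehicle rotation planning have small hyperedges, and clique inequalities tighten their LP relaxations considerably. Borndörfer and Heismann avoid separating these inequalities by constructing a stronger extended formulation for partitioned hypergraphs. This leaves open how hard it is to find a violated clique, and whether the clique relaxation itself has a small formulation, at least approximately.

On the positive side, separation is fixed-parameter tractable in $k$ for all hypergraphs. A most violated clique among $m$ hyperedges can be found with $2^{O(k^34^k)}m^2$ operations, whereas enumerating the maximal cliques takes $m^{O(4^k)}$. The algorithm also handles all packing inequalities with nonnegative integer coefficients and a fixed right-hand side, again with an exponent independent of $k$. Under the randomized exponential time hypothesis, the base 4 for cliques cannot be lowered.

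For linear formulations the doubly exponential dependence holds unconditionally, and it persists under very coarse approximation. The vertex equations alone bound the value of every clique by $k$. Without cutting off any point of the clique relaxation, $O(m^3)$ inequalities improve this bound to $(k+1)/2$. Every further improvement by a constant factor requires, in the worst case, a size doubly exponential in $k/\log^4k$. On the same instances the stronger formulation of Borndörfer and Heismann has size $2^{O(k^3)}$. Cutting deeper than the clique inequalities is therefore essential to their construction.

Section 2 fixes the terminology and Section 3 discusses earlier work. Section 4 contains the separation algorithm and the matching hardness result. Section 5 establishes the threshold at $k/2$. Two structural lemmas used along the way are proved in Section 6.

## 2 Terminology

Hyperedges are nonempty, $m$ is their number, and the *rank* of a hypergraph is their maximum size. We write $\delta(v)$ for the set of hyperedges containing $v$, and $x(F)=\sum_{e\in F}x_e$. Logarithms have base 2.

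**Definition 2.1.** A hypergraph $G=(U,V,E)$ on disjoint vertex sets with $|U|=|V|$ is *bipartite* if $|e\cap U|=|e\cap V|$ for all $e\in E$. It is *partitioned with maximum part size $d$* if $U$ and $V$ are split into parts of size at most $d$ so that each hyperedge meets just one part on either side.

**Definition 2.2.** A *packing* is a set of pairwise disjoint hyperedges. A *hyperassignment* is a packing that covers all vertices. A *clique* is a set of pairwise intersecting hyperedges. Put
$$P_\le(G)=\{x\in\mathbb R^E_{\ge0}: x(Q)\le1\text{ for all cliques }Q\}.$$
The *clique relaxation* of the HAP is
$$P(G)=\{x\in P_\le(G): x(\delta(v))=1\text{ for all vertices }v\}.$$

The *canonical relaxation* consists of nonnegativity and the vertex equations only.

**Definition 2.3.** For an integer $r\ge1$, a vector $a\in\mathbb Z^E_{\ge0}$ is *$r$-valid* if $a(M)\le r$ for every packing $M$.

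The 1-valid vectors are the incidence vectors of cliques. Larger $r$ covers, for instance, all rank inequalities with right-hand side $r$ and their integral liftings.

**Problem 2.4 (Separation Problem).**

*Input:* A hypergraph of rank at most $k$, a vector $x\in\mathbb Q^E_{\ge0}$, and an integer $r\ge1$.

*Output:* An $r$-valid vector $a$ that maximizes $a^{\mathsf T}x$.

Validity can often be verified on a small set of vertices. We call $e\cap W$ the *trace* of $e$ on $W$.

**Definition 2.5.** Let $r$ be given. A vertex set $W$ is a *kernel* of $a\in\mathbb Z^E_{\ge0}$ if $a_{e_1}+\dots+a_{e_j}\le r$ for every sequence of hyperedges, repetitions allowed, whose traces on $W$ are pairwise disjoint.

A vector has a kernel if and only if it is $r$-valid. Supersets of kernels are kernels. A hyperedge with empty trace on a kernel has coefficient zero.

**Definition 2.6.** A *$\rho$-approximate clique formulation* for $G$ is a linear system in $x\in\mathbb R^E$ and additional variables such that

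1. its projection onto $x$ contains $P(G)$, and
2. it implies $x(Q)\le\rho$ for every clique $Q$.

Its *size* is its number of inequalities.

Every extended formulation of $P(G)$ is 1-approximate. The canonical relaxation is $k$-approximate, because the vertices of one member of a clique meet all its members.

## 3 Relation to Other Problems

For $r=1$, Problem 2.4 asks for a maximum weight intersecting subfamily. By the set-pair inequality of [Bollobás, 1965], the disjointness graph of sets of size at most $k$ has no induced matching with more than $\binom{2k}{k}$ edges. A graph on $m$ vertices whose induced matchings have at most $s$ edges has $m^{O(s)}$ maximal independent sets, see [Balas and Yu, 1989], [Farber et al., 1993]. These can be listed with polynomial delay [Tsukiyama et al., 1977]. Consequently,
$$\text{a maximum weight clique can be found with } m^{O(4^k)} \text{ operations.}\tag{1}$$

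Intersecting families have kernels of size bounded in terms of $k$, see [Erdős and Lovász, 1975], [Tuza, 1985]. The closest predecessor of our algorithm is [Chan and Lau, 2012], where all possible kernels are enumerated to describe $P_\le(G)$ for fixed $k$. The exponent is again exponential in $k$. We show that the weights $x$ lead to an optimal kernel through a bounded search tree. As far as we know, no exact algorithm with an exponent independent of $k$ was available.

A different line of work *implies* inequalities by means of a stronger relaxation. It includes [Yannakakis, 1991], [Borndörfer and Heismann, 2013], the neighborhood relaxation of [Hajiaghayi and Mittal, 2026], and, for small right-hand sides, [Eisenbrand et al., 2026]. Such relaxations do not solve Problem 2.4, since a point outside them can satisfy all the inequalities in question. Our lower bounds do not apply to them, because of condition 1 in Definition 2.6. The factor $\rho$ is also different from the integrality gap studied by Chan and Lau.

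Every bounded-degree graph on $N$ vertices is the disjointness graph of sets of size $O(\log N)$ [Alon, 1986]. This already gives a conditional doubly exponential lower bound with some base. To obtain the base 4 we reduce the size to $(1/2+o(1))\log N$, after subdividing the graph.

The threshold in Section 5 is related to the factor 2 for vertex cover, see [Bar-Yehuda and Even, 1981] for the upper bound and [Bazzi et al., 2019] for LP lower bounds. We use the lifting theorem of [Kothari et al., 2017] and the idea of locally consistent Gaussian distributions from [Charikar et al., 2009]. Finite planes serve as consistency gadgets for set packing in [Lee et al., 2025]. The additional ingredient here is an encoding that alters only $O(\log k)$ directions of a plane and thereby preserves the constant $1/2$.

## 4 Complexity

We first give the separation algorithm, which does not require bipartiteness. Hyperedges with $x_e=0$ can receive coefficient zero, so we assume $x>0$. Put
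$$p=r+1,\qquad \kappa=3k\,p^{pk+p+2}+rk,\qquad \tau=(\kappa+1)^k,\qquad K=r\kappa\tau .$$
By Lemma 6.1, every $r$-valid vector has a kernel with at most $\kappa-rk$ vertices.

Let $W$ be a set of at most $\kappa$ vertices. The *classes* of $W$ are the nonempty sets
$$E_T=\{e\in E:e\cap W=T\},\qquad T\ne\emptyset .$$
There are at most $\tau$ of them. A vertex $v\notin W$ is *heavy for $W$* if
$$x(E_T\cap\delta(v))\ge x(E_T)/K$$
for some class. Each class accounts for at most $kK$ heavy vertices, so there are at most $\tau kK$ in total.

The next lemma shows that a kernel needs to be extended only by heavy vertices.

**Lemma 4.1.** *Let $a$ have a kernel $W^*$ with $|W^*|\le\kappa$. Let $W\subseteq W^*$ meet every hyperedge with $a_e>0$, and suppose that no vertex of $W^*\setminus W$ is heavy for $W$. Then some vector $a''$ with kernel $W$ satisfies $a''^{\mathsf T}x\ge a^{\mathsf T}x$.*

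*Proof.* Call a hyperedge *plain* if it avoids $W^*\setminus W$. In each class $E_T$ of $W$, the hyperedges that are not plain have total weight less than
$$\kappa\,x(E_T)/K=x(E_T)/(r\tau).\tag{2}$$
Hence $E_T$ contains a plain hyperedge. Let $f_T$ be a plain member with the largest coefficient. Set $a'_e=a_{f_T}$ for $e\in E_T$, and $a'_e=0$ if $e\cap W=\emptyset$.

Consider a sequence with pairwise disjoint traces on $W$. Omit its members with empty trace and replace each other member by the representative $f_T$ of its class. The new sequence has pairwise disjoint traces on $W^*$, and its $a$-sum equals the original $a'$-sum. Thus $W$ is a kernel of $a'$.

Let $D=\{e:a_e>a'_e\}$. If $D$ is empty, take $a''=a'$. Otherwise every member of $D$ lies in a class and is not plain. Among the classes meeting $D$, let $E_S$ have the largest weight. Choose $f\in D\cap E_S$, and obtain $a''$ from $a'$ by adding 1 on all of $E_S$.

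Since $S\neq\emptyset$, a sequence with pairwise disjoint traces on $W$ has at most one member in $E_S$. Replace this member by $f$ and treat the others as before. Only $f$ can meet $W^*\setminus W$, so the traces on $W^*$ are pairwise disjoint. As $a_f\ge a'_f+1$, the new $a$-sum is at least the original $a''$-sum. Hence $W$ is a kernel of $a''$.

Finally, (2) and the choice of $S$ give $x(D)\le x(E_S)/r$. All coefficients of $a$ are at most $r$, and therefore
$$a^{\mathsf T}x\le a'^{\mathsf T}x+r\,x(D)\le a'^{\mathsf T}x+x(E_S)=a''^{\mathsf T}x.\qquad\square$$

**Theorem 4.2.** *Problem 2.4 can be solved deterministically with $f(k,r)\,m^{r+1}$ arithmetic operations, where $f$ is computable. For clique inequalities, $2^{O(k^34^k)}m^2$ operations suffice.*

*Proof.* For every set $M$ of at most $r$ hyperedges, build a search tree whose nodes are vertex sets. The root is the union of $M$. A node $W$ with $|W|<\kappa$ has a child $W\cup\{v\}$ for each vertex $v$ that is heavy for $W$. At every node compute a best vector with kernel $W$, and return the best vector found.

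Let $a$ be optimal and let $M$ be a maximal packing in its support. Then $|M|\le r$, and the union of $M$ meets every hyperedge in the support. Adding this union to the kernel from Lemma 6.1 gives a kernel $W^*$ with $|W^*|\le\kappa$. In the tree of $M$, descend from the root as long as some child is contained in $W^*$. Lemma 4.1 applies at the node where this stops. So the algorithm returns an optimum.

There are at most $(m+1)^r$ trees, each with at most $(\tau kK+1)^\kappa$ nodes. For fixed $k$ and $r$, the classes of a node, their weights and the heavy vertices are found with a number of operations linear in $m$.

Raising every coefficient to the maximum in its class preserves the kernel $W$. A best vector with this kernel can therefore be found among the at most $p^\tau$ vectors that have a constant value in $\{0,\dots,r\}$ on each class and vanish elsewhere. Testing them involves only the traces and the class weights. This proves the first bound.

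For $r=1$ we have $\kappa=O(k4^k)$ and $\log(\tau kK)=O(k^2)$. Each tree thus has $2^{O(k^34^k)}$ nodes. At a node we apply (1) to the at most $\tau$ weighted traces, which takes $2^{O(k^24^k)}$ operations. $\square$

The numbers in the algorithm are sums of input weights multiplied by integers bounded in terms of $k$ and $r$. The equivalence of separation and optimization [Grötschel et al., 1988] gives the following consequence.

**Corollary 4.3.** *Add to the canonical relaxation all inequalities $a^{\mathsf T}x\le j$ with $1\le j\le r$ and $j$-valid $a$. A rational linear objective can be optimized over this system in time $f'(k,r)\,I^{r+O(1)}$, where $I$ is the input length and $f'$ is computable.*

We now show that the base 4 is the right one.

**Lemma 4.4.** *Fix $\Delta$, and let $\Gamma$ be a graph on $N$ vertices with all degrees between 1 and $\Delta$. There are an odd integer $J=O(\sqrt{\log N})$ and a bipartite hypergraph $G$ of rank at most $(1/2+o(1))\log N$ with the following property. The disjointness graph of the hyperedges of $G$ is the graph $H$ obtained by replacing every edge of $\Gamma$ by a path of length $J$. A randomized polynomial-time algorithm constructs $G$ with probability $1-o(1)$.*

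*Proof.* Let $s=\lceil\sqrt{\log N}\rceil$. A *block* has $2s$ vertices on each side. Let $\Sigma$ be the family of its subsets with $s$ vertices on each side. This family is closed under complementation, and $\log|\Sigma|=4s-O(\log s)$. Let $J\ge3$ be the least odd integer with $|\Sigma|^J\ge N$. Then $2sJ=(1/2+o(1))\log N$. We use $J$ disjoint blocks.

Give the vertices of $\Gamma$ independent uniform *addresses* in $\Sigma^J$. On a path $u_0,\dots,u_J$ replacing an edge, define digit $j$ of the address of $u_i$ as

- digit $j$ of $u_0$, complemented $i$ times, if $j>i$;
- digit $j$ of $u_J$, complemented $J-i$ times, if $j\le i$.

Then $u_{i-1}$ and $u_i$ have complementary digits in every position other than $i$. Let $A(u)$ be the union of the digits of $u$, placed in their respective blocks, where an inner vertex $u_i$ omits blocks $i$ and $i+1$. Neighbors in $H$ receive disjoint sets. Hence the graph $D$ joining all $u,v$ with $A(u)\cap A(v)=\emptyset$ contains $H$.

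Split the edges of $\Gamma$ into $O(1)$ matchings. For a fixed matching and a fixed $i$, the vertices $u_i$ have independent uniform addresses. The vertices of $H$ thus fall into $O(J)$ groups of at most $N$ vertices with independent uniform addresses. In one group, some address occurs $j$ times with probability at most $N/j!$. With probability $1-o(1)$, every address therefore occurs $O(J\log N)$ times in total. Neighbors in $D$ have complementary addresses outside at most four positions. The maximum degree of $D$ is then
$$O\big((J|\Sigma|)^4J\log N\big)=2^{O(s)}.$$

It remains to remove the edges of $D$ that are not in $H$. Color the vertices greedily with $2^{O(s)}$ colors so that vertices at distance one or two in $D$ have different colors. Choose $O(s)$ uniformly random sets $Z_i$ of colors. By a union bound, with probability $1-o(1)$ the following holds: for any two colors and any at most $2\Delta$ other colors, some $Z_i$ contains the former and none of the latter.

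For each $i$ create one new vertex on each side. Add both to $A(u)$ if the color of $u$ is in $Z_i$ and no $H$-neighbor of $u$ has its color in $Z_i$. Neighbors in $H$ remain disjoint, while the ends of every other edge of $D$ now intersect.

The resulting sets are nonempty, balanced, and of size at most $2sJ+O(s)$. They are distinct because no two vertices of $H$ have the same neighborhood. $\square$

The randomized exponential time hypothesis implies that no bounded-error algorithm computes the independence number of $N$-vertex graphs of maximum degree three in time $2^{o(N)}$, see [Impagliazzo et al., 2001], [Johnson and Szegedy, 1999].

**Theorem 4.5.** *Assume this hypothesis and let $1<c<4$. No algorithm decides in time $m^{O(c^k)}$ whether a given solution of the canonical relaxation of a partitioned hypergraph of rank at most $k$ violates a clique inequality. In particular, time $2^{O(c^k)}m^{O(1)}$ is impossible.*

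*Proof.* Apply Lemma 4.4 to a graph $\Gamma$ of maximum degree three without isolated vertices. Subdividing an edge twice raises the independence number by one [Poljak, 1974]. So the largest clique of $G$ has size $\alpha(\Gamma)+(J-1)|E(\Gamma)|/2$.

We test for each integer $1\le h\le m$ whether $G$ has a clique larger than $h$. If some $|\delta(v)|$ exceeds $h$, it does. Otherwise Lemma 6.2 extends the constant vector $1/h$ to a solution of the canonical relaxation of a partitioned hypergraph $\widehat G$. This solution violates a clique inequality exactly if such a clique exists.

We have $c^k\le N^{(\log c)/2+o(1)}$ and $m=O(N\sqrt{\log N})$. The supposed algorithm would thus compute $\alpha(\Gamma)$ in time $2^{o(N)}$. $\square$

## 5 Clique Inequalities and Extended Formulations

We turn to approximate clique formulations, beginning with one of polynomial size. Let $N[e]$ be the set of hyperedges meeting $e$, including $e$. For each $e$ and each unordered pair $\{f,g\}$ of disjoint members of $N[e]$, introduce a variable $y^e_{fg}$. Consider the system

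$$
\begin{aligned}
\sum_{g}y^e_{fg}&\le x_f &&\forall e\in E,\ f\in N[e] &&\text{(i)}\\
x(N[e])-\sum_{\{f,g\}}y^e_{fg}&\le\frac{k+1}2 &&\forall e\in E &&\text{(ii)}\\
y&\ge0. && &&\text{(iii)}
\end{aligned}
$$

**Theorem 5.1.** *For every hypergraph of rank at most $k$, the system (i)–(iii) is a $(k+1)/2$-approximate clique formulation of size $O(m^3)$.*

*Proof.* Let $x\in P(G)$. For each $e$ choose $y^e$ with maximum sum subject to (i) and (iii). The hyperedges with slack in (i) form a clique, since otherwise a variable could be increased. Hence $x(N[e])-2\sum y^e_{fg}\le1$. Adding $x(N[e])\le k$ and dividing by two gives (ii).

Conversely, let $(x,y)$ be feasible and let $Q$ be a clique containing $e$. Then $Q\subseteq N[e]$, and every disjoint pair has a member outside $Q$. By (i) and (iii), $\sum y^e_{fg}\le x(N[e]\setminus Q)$. Now (ii) gives $x(Q)\le(k+1)/2$. $\square$

The lower bounds use the nonnegative rank $\operatorname{rk}_+$, as in [Yannakakis, 1991], and the partitioned hypergraph $\widehat G$ of Lemma 6.2.

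**Lemma 5.2.** *If $\widehat G$ has a $\rho$-approximate clique formulation of size $S$, then the matrix with entries $\rho-x(Q)$, indexed by $x\in P_\le(G)$ and the cliques $Q$ of $G$, has nonnegative rank at most $S+1$.*

*Proof.* Extend each $x$ to a point of $P(\widehat G)$, and further to a solution of the formulation. By Farkas' lemma, on all solutions $\rho-x(Q)$ equals a nonnegative combination of the $S$ slacks and the constant 1, with coefficients depending only on $Q$. $\square$

For exact formulations this gives an unconditional counterpart of Theorem 4.5.

**Corollary 5.3.** *For infinitely many $k$ there is a partitioned hypergraph of rank at most $k$ whose clique relaxation has no extended formulation of size below $2^{4^{k-o(k)}}$.*

*Proof.* There are bounded-degree graphs $\Gamma$ on $N\to\infty$ vertices whose independent set polytopes require extended formulations of size $2^{\Omega(N/\log N)}$ [Göös et al., 2018]. We may discard isolated vertices and apply Lemma 4.4.

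The independent set polytope of $H$ is $\{y\ge0:x^{\mathsf T}y\le1\text{ for all }x\in P_\le(G)\}$. By Lemma 5.2 and the factorization theorem of [Yannakakis, 1991], a formulation of $P(\widehat G)$ of size $S$ gives one of size $S+O(m)$ for this polytope. Impose $y_{u_1}+y_{u_2}=\dots=y_{u_{J-2}}+y_{u_{J-1}}=1$ on every subdivision path. The resulting face projects onto the independent set polytope of $\Gamma$. Since $N\ge4^{k-o(k)}$, the claim follows. $\square$

We now show that the constant $1/2$ in Theorem 5.1 is a threshold. For a nonnegative function $F$ on $\{\pm1\}^N$, let $\deg_+F$ be the least $d$ such that $F$ is a sum of nonnegative functions of at most $d$ variables each. We use the following published result.

**Theorem 5.4 ([Kothari et al., 2017]).** *There are constants $c_0,C_0>0$ and functions $g_b:\{0,1\}^b\times\{0,1\}^b\to\{\pm1\}$ with the following property. Let $F:\{\pm1\}^N\to\mathbb R_{\ge0}$ have mean 1, and let $b\ge C_0\log N$. Then*
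$$\operatorname{rk}_+\Big(F\big(g_b(A_1,Y_1),\dots,g_b(A_N,Y_N)\big)\Big)_{A,Y}\ \ge\ 2^{c_0b\,(\deg_+(F+1/N)-C_0\deg F)} .$$

For the rest of the section fix $0<\varepsilon<1/2$, put $\gamma=\varepsilon/10$, and let $k$ be sufficiently large. Implicit constants may depend on $\varepsilon$. Choose a prime $q$ with $(1-2\gamma)k\le q\le(1-\gamma)k$ and set
$$t=2\Big\lceil\frac{2\log q}{\gamma}\Big\rceil,\qquad \nu=\Big\lfloor\frac{\gamma k}{4(C_0+1)t}\Big\rfloor,\qquad n=2^\nu,\qquad b=\lceil C_0\log(nt)\rceil,$$
$$\beta=\nu+b,\qquad L=\Big\lfloor\frac{\nu}{10\log q}\Big\rfloor,\qquad \mu=(\gamma/t)^2,\qquad R=\lfloor \exp(\mu L/10)\rfloor .$$
Since $t\le n$, we have $\beta\le2(C_0+1)\nu$. Therefore
$$2t\beta\le\gamma k,\qquad \mu L=\Theta(k/\log^4k).\tag{3}$$

Let $X_1,\dots,X_t$ be disjoint sets of $n$ variables with values $\pm1$, and let $X$ be their union. A *term* $z$ specifies, at each position $h\le t$, a *literal* $(v_h(z),\sigma_h(z))\in X_h\times\{\pm1\}$. An assignment satisfies $z$ if it gives each $v_h(z)$ the value $\sigma_h(z)$.

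A family of terms is *rich at $h$* if it uses more than $n$ of the $2n$ literals at position $h$. Its *incidence graph* joins each term $z$ to each $v_h(z)$ by an edge with sign $\sigma_h(z)$.

**Lemma 5.5.** *There is a nonempty family $Z$ of at most $q^4n$ terms such that*

1. *its incidence graph has girth greater than $2L$, and*
2. *every subfamily with at least $|Z|/q^2$ terms is rich at more than $(1-\gamma)t$ positions.*

*Proof.* Choose $q^4n$ independent uniform terms. Fix at least $\gamma t$ positions and a set of $n$ literals at each of them. There are at most $2^{t+2nt}$ such choices. A term has all its literals at these positions in the chosen sets with probability at most $2^{-\gamma t}\le q^{-4}$. The expected number of such terms is at most $n$. By the Chernoff bound, their number reaches $q^2n/2$ with probability at most $2^{-q^2n/2}$. With probability $1-o(1)$ this happens for none of the choices.

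A cycle through $j$ terms is specified by these terms and the $j$ positions at which consecutive terms share a variable. The expected number of such cycles is at most $(q^4n)^jt^jn^{-j}\le q^{5j}$. So the expected number of cycles of length at most $2L$ is at most $L\sqrt n=o(n)$.

Take an outcome with the first property and at most $n$ short cycles, and delete one term from each short cycle. At least $q^4n/2$ terms remain, and both assertions hold. $\square$

Let $\operatorname{val}(\xi)$ be the fraction of terms in $Z$ satisfied by $\xi\in\{\pm1\}^X$. The satisfied terms are rich nowhere, so $\operatorname{val}(\xi)<q^{-2}$. Locally, however, almost half of the terms appear satisfiable.

**Lemma 5.6.** *There is a linear functional $\widetilde{\mathbb E}$ on the functions on $\{\pm1\}^X$ of degree at most $R$ such that $\widetilde{\mathbb E}\,1=1$, $\widetilde{\mathbb E}\operatorname{val}\ge1/2-\gamma$, and $\widetilde{\mathbb E}F\ge0$ for every nonnegative $F$ depending on at most $R$ variables.*

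*Proof.* Let $u,v$ be vertices of the incidence graph at distance $j$. If $j\le L$, let $C_{uv}$ be $(1-\mu)^j$ times the product of the signs on the unique shortest path between them. Otherwise put $C_{uv}=0$. We first show that the principal submatrix $C_S+\mu I$ is positive semidefinite whenever $|S|\le R$.

Let $H$ be the subgraph consisting of $S$ and all paths of length at most $L$ between its members. It has $N\le R^2L\le\exp(\mu L/4)$ vertices. Let $A_j$ be the symmetric matrix that counts the non-backtracking walks of length $j$ in $H$, each with the product of its signs.

By the girth bound, a non-backtracking walk of length at most $L$ is determined by its ends. Cutting longer walks into pieces shows that the absolute row sums of $A_j$ are at most $N^{\lceil j/L\rceil}$. For $j>L$ this is at most $\exp(\mu j/2)$. Hence, in the operator norm and for large $k$,
$$\sum_{j>L}(1-\mu)^j\|A_j\|\le\sum_{j>L}\exp(-\mu j/2)\le\mu .\tag{4}$$
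In particular, $B(\zeta)=\sum_{j\ge0}\zeta^jA_j$ converges uniformly on $[0,1-\mu]$.

Let $D$ be the degree matrix of $H$. Then $A_2=A_1^2-D$, and $A_{j+1}=A_jA_1-A_{j-1}(D-I)$ for $j\ge2$. These recurrences give the identity underlying the Ihara–Bass formula [Bass, 1992],
$$B(\zeta)\big(I-\zeta A_1+\zeta^2(D-I)\big)=(1-\zeta^2)I .$$
So $B(\zeta)$ is nonsingular on the whole interval. It is symmetric and continuous in $\zeta$, with $B(0)=I$. Therefore $B(1-\mu)$ is positive definite. Its summands with $j\le L$, restricted to $S$, add up to $C_S$. Now (4) proves the claim.

For each such $S$, take a centered Gaussian vector $(\eta_u)_{u\in S}$ with covariance $C_S+\mu I$ and record its signs. These distributions are consistent under restriction. For $S\subseteq X$, define $\widetilde{\mathbb E}\prod_{v\in S}\xi_v$ as the expected product of the signs, and extend linearly. On a function of at most $R$ variables, $\widetilde{\mathbb E}$ is then a true expectation.

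Finally, let $S$ consist of a term $z$ and its $t<R$ variables. The correlation of $\eta_z$ and $\sigma_h(z)\eta_{v_h(z)}$ is $(1-\mu)/(1+\mu)\ge1-2\mu$. Their signs differ with probability at most $\arccos(1-2\mu)/\pi\le\sqrt\mu$. Since $\eta_z>0$ with probability $1/2$, the term is satisfied with probability at least $1/2-t\sqrt\mu=1/2-\gamma$. $\square$

**Theorem 5.7.** *For every $0<\varepsilon<1/2$ there is a $c>0$ such that the following holds for all sufficiently large $k$. Some partitioned hypergraph of rank at most $k$, with at most $2^k$ hyperedges and maximum part size at most $k^2$, has no $(1/2-\varepsilon)k$-approximate clique formulation of size less than*
$$2^{2^{ck/\log^4k}} .$$

*Proof.* We construct a hypergraph, a family of points of $P_\le(G)$, and a family of cliques. Their slack matrix will have the form of Theorem 5.4.

*The hypergraph.* Let $\Omega=\{1,\dots,\beta\}\times\{\pm1\}^2$. For a label $\lambda\in\{0,1\}^\beta$ and a sign $\sigma$, put
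$$T(\lambda,\sigma)=\{(j,s_0,s_1)\in\Omega:s_{\lambda_j}=\sigma\}.$$
This set has size $2\beta$ and determines $(\lambda,\sigma)$. If $\lambda_j\ne\lambda'_j$, the two signs in coordinate $j$ can be prescribed independently. Thus
$$T(\lambda,\sigma)\cap T(\lambda',\sigma')=\emptyset\iff\lambda=\lambda'\text{ and }\sigma\ne\sigma'.\tag{5}$$
For each $h\le t$, identify $X_h\times\{0,1\}^b$ with the set of labels.

Let $\varphi_1,\dots,\varphi_{q+1}$ be pairwise linearly independent linear forms on $\mathbb F_q^2$. Two distinct points agree under exactly one of them. The vertices of $G$ are the pairs $(h,w)$ with $t<h\le q+1$ and the triples $(h,w,\omega)$ with $1\le h\le t$, where $w\in\mathbb F_q$ and $\omega\in\Omega$. A vertex lies in $U$ if $h$ is odd and in $V$ otherwise.

For $\ell\in\mathbb F_q^2$, $z\in Z$ and $y\in(\{0,1\}^b)^t$, define the hyperedge
$$e(\ell,z,y)=\{(h,\varphi_h(\ell)):h>t\}\ \cup\ \bigcup_{h\le t}\{(h,\varphi_h(\ell))\}\times T\big((v_h(z),y_h),\sigma_h(z)\big).$$
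Distinct indices give distinct hyperedges. Since $t$ and $q+1$ are even, $G$ is bipartite. By (3), its rank is $q+1-t+2t\beta\le k$, each side has at most $k^2$ vertices, and it has at most $q^62^{\nu+bt}\le k^62^{\gamma k/2}$ hyperedges. So $\widehat G$ has the parameters claimed.

By (5), $e(\ell,z,y)$ and $e(\ell',z',y')$ are disjoint if and only if $\ell\ne\ell'$ and, for some $h\le t$,
$$\varphi_h(\ell)=\varphi_h(\ell'),\quad v_h(z)=v_h(z'),\quad y_h=y'_h,\quad \sigma_h(z)\ne\sigma_h(z').\tag{6}$$

*The points.* For $Y\in(\{0,1\}^b)^X$ write $Y_z=(Y_{v_1(z)},\dots,Y_{v_t(z)})$. Let $x^Y$ have the value $1/((1+2\gamma)q|Z|)$ on all hyperedges $e(\ell,z,Y_z)$, and zero elsewhere. We claim that $x^Y\in P_\le(G)$.

Let $Q$ be a clique in its support and let $Z_\ell=\{z:e(\ell,z,Y_z)\in Q\}$. Suppose that $\ell\ne\ell'$ agree under $\varphi_h$, where $h\le t$. If both $Z_\ell$ and $Z_{\ell'}$ were rich at $h$, they would use opposite literals there. By (6), $Q$ would contain two disjoint hyperedges. Hence, for each $h$, at most $q$ of the families $Z_\ell$ are rich at $h$.

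By Lemma 5.5 and double counting, at most $q/(1-\gamma)$ points $\ell$ satisfy $|Z_\ell|\ge|Z|/q^2$. All other points together contribute at most $|Z|$ hyperedges. Thus
$$|Q|\le\Big(\frac q{1-\gamma}+1\Big)|Z|\le(1+2\gamma)q|Z|,$$
which proves the claim.

*The cliques.* For $A\in(\{0,1\}^b)^X$ let
$$Q_A=\{e(\ell,z,y):g_b(A_{v_h(z)},y_h)=\sigma_h(z)\text{ for all }h\le t\}.$$
Within $Q_A$, the variable $v_h(z)$ and the string $y_h$ determine the sign $\sigma_h(z)$. So (6) never holds, and $Q_A$ is a clique. With $\xi_v=g_b(A_v,Y_v)$ we have
$$x^Y(Q_A)=\frac{q}{1+2\gamma}\operatorname{val}(\xi).$$

*The slack matrix.* Put $\rho=(1/2-\varepsilon)k$ and $\theta=(1+2\gamma)\rho/q$. Then
$$1/2-\varepsilon\le\theta\le(1/2-\varepsilon)(1+5\gamma)\le1/2-2\gamma .$$
The function
$$F=\frac{\theta-\operatorname{val}}{\theta-2^{-t}}$$
is nonnegative, has mean 1, and has degree at most $t$. The matrix $(\rho-x^Y(Q_A))_{A,Y}$ is a positive multiple of the matrix in Theorem 5.4, with $N=nt$.

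Lemma 5.6 gives $\widetilde{\mathbb E}F\le-\gamma<-1/(nt)$. Hence $\deg_+(F+1/(nt))>R$. By Lemma 5.2, the size $S$ of any $\rho$-approximate clique formulation for $\widehat G$ satisfies
$$S+1\ge2^{c_0b(R-C_0t)} .$$
Since $R=2^{\Omega(k/\log^4k)}$ by (3), the theorem follows. $\square$

These hypergraphs have at most $2^{2^k}$ cliques, so the bound is tight for them up to the polylogarithmic factor in the top exponent. Each of their four parts has at most $(2^k+1)^{k^2}$ configurations in the sense of [Borndörfer and Heismann, 2013]. The formulation given there thus has size $2^{O(k^3)}$, and its projection lies inside the clique relaxation.

Theorem 5.7 concerns linear formulations only. We do not know whether $k/2$ is also the threshold for semidefinite formulations or for general polynomial-time approximation algorithms.

## 6 Structural Results

It remains to prove the two auxiliary statements. The first extends the classical kernel bound for intersecting families to all $r$-valid vectors. Its proof is a variant of the set-pair method of [Bollobás, 1965], [Tuza, 1985].

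**Lemma 6.1.** *In a hypergraph of rank at most $k$, every $r$-valid vector has a kernel with at most $3k\,p^{pk+p+2}$ vertices, where $p=r+1$.*

*Proof.* Let $W$ be an inclusion-minimal kernel of $a$, and suppose that it exceeds the bound. For each $v\in W$ choose a shortest sequence $e^v_1,\dots,e^v_j$ whose traces on $W\setminus\{v\}$ are pairwise disjoint and whose coefficients sum to more than $r$. Its coefficients are positive and $j\le p$. Call the sequence of coefficients the *type* of $v$. There are at most $p^p$ types.

Color the vertices of $W$ independently and uniformly with $p$ colors. Call $v$ *good* if, for every $i$, all vertices of $e^v_i\cap(W\setminus\{v\})$ have color $i$. This has probability at least $p^{-pk}$. Fix a coloring with more than $3k\,p^{p+2}$ good vertices.

Draw an arc from $v$ to $w\ne v$ if $w$ lies in a hyperedge of the sequence of $v$. Outdegrees are at most $pk$, so the underlying graph can be properly colored with $2pk+1\le3pk$ colors. Hence there are more than $p^{p+1}$ good vertices with no arc between any two. Among them, some $p$ vertices $v_1,\dots,v_p$ have the same type. Let $j$ be its length.

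Consider the sequence $e^{v_1}_1,\dots,e^{v_j}_j$. The trace of its $i$-th member on $W$ consists of vertices of color $i$ and possibly $v_i$. No other member contains $v_i$. The traces are therefore pairwise disjoint, while the coefficients sum to more than $r$. This contradicts the assumption that $W$ is a kernel. $\square$

The second statement turns packings into hyperassignments without changing the clique inequalities. Given a bipartite hypergraph $G=(U,V,E)$, take a disjoint copy $(U',V',E')$ and define
$$\widehat G=\big(U\cup V',\ V\cup U',\ E\cup E'\cup\{\{v,v'\}:v\in U\cup V\}\big).$$

**Lemma 6.2.** *Let $G$ be bipartite with $E\neq\emptyset$. Then $\widehat G$ has the same rank and is partitioned with maximum part size $|U|$. Every $x\in\mathbb R^E_{\ge0}$ with $x(\delta(v))\le1$ for all $v$ extends to a solution $\hat x$ of the canonical relaxation of $\widehat G$ such that*
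$$\hat x\in P(\widehat G)\iff x\in P_\le(G).$$

*Proof.* Take $U,V',V,U'$ as parts. Set $\hat x_e=\hat x_{e'}=x_e$ and $\hat x_{\{v,v'\}}=1-x(\delta(v))$. The vertex equations hold.

No clique of $\widehat G$ meets both $E$ and $E'$. If a clique contains an edge $\{v,v'\}$, all its members therefore contain $v$, or all contain $v'$. Its inequality then follows from a vertex equation. Every other clique is a clique of $G$ or a copy of one. $\square$
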